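\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Fb}{\bar F}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}

\title{Two-Sided Bounds on the AoI of Co-Located Sources in Arbitrary Networks of Preemptive Memoryless Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Poisson sources that enter an arbitrary finite network of exponential servers through the same links and in the same proportions. Each node holds one packet, forwards copies of it, and replaces it by any fresher packet, whatever its source. We show that the age of information (AoI) of each source is governed by the distribution of the single-source AoI $\Delta$, with constants that do not depend on the network. If a source generates a fraction $p$ of the traffic, its average AoI exceeds $\E\Delta$ by at least $(1-p)D/8$ and at most $4(1-p)D/p$, where $D$ is the mean absolute deviation of $\Delta$ from its median. All higher moments of the excess obey similar bounds. The delivery rate lies between the maximal density and the mean hazard rate of $\Delta$. For every $p\le1/2$, a one-dimensional minimization gives the average excess up to a constant and a factor logarithmic in $\alpha D$, where $\alpha$ is the service rate into the sink. This factor cannot be removed from the formula. As an application, we show that adding one link can increase the average AoI by an unbounded factor.
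\end{abstract}

\section{Introduction}

A measurement often passes through several transmission and processing stages before it can be used, and it shares these stages with the measurements of other sensors. The age of information (AoI) quantifies the resulting staleness. For a given source, it is the time since the generation of the freshest packet of that source that the sink has received.

For a single source, networks of preemptive memoryless servers are well understood. Keeping the freshest packet is optimal \cite{BSS}. The AoI distribution is known for lines \cite{Yates20} and for arbitrary topologies \cite{NIA}, where it is the law of a shortest path with independent exponential link lengths \cite{MM}. For several sources, the stochastic hybrid systems (SHS) technique has given results for particular topologies, such as one server \cite{YK,AD} and parallel servers \cite{JZW}. When sources preempt each other, the discrete SHS state records the source of each stored packet, so the number of states is exponential in the number of nodes.

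In this paper, we bound the multi-source AoI from both sides for every topology and all service rates, assuming that the sources share their entry links in the same proportions. Sharing the network adds a penalty to the single-source AoI. We show that the size of this penalty is set by the \emph{fluctuations} of the single-source AoI, which can be far smaller than its mean. For two sources of comparable rates, we determine each moment of the penalty up to constants. For any source with at most half of the traffic, we determine its mean up to a logarithmic factor.

The difficulty is that the penalty depends on how many distinct packets survive the network and on how they cluster in time. In a general system, the AoI distribution at one instant does not bound either quantity from above. We prove that in a preemptive memoryless network it bounds both. The tools are the percolation inequalities of van den Berg and Kesten \cite{BK} and of van den Berg, H\"aggstr\"om, and Kahn \cite{BHK}, applied in space-time.

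The closest work is that of Moltafet, Leinonen, and Codreanu \cite{MLC}. They derived the moment generating function (MGF) of the AoI for a transmitter server followed by a sink server, under blocking and under preemption that ignores the source index. We take the second policy to all topologies, with bounds in place of an exact MGF. The works \cite{NIA,MM} cover all topologies but describe the freshest packet at one instant, and their result is the input to our bounds. Peak AoI in tandems is analyzed in \cite{Sinha}, and higher-order AoI in \cite{MYCS}. To our knowledge, two-sided estimates of the delivery rate and of the multi-source penalty were not available for general topologies.

\section{System Model}\label{sec:model}

A \emph{network} is a finite directed graph with an origin $o$, a sink $d$, and at least one path from $o$ to $d$. No link enters $o$ or leaves $d$. Each link $e$ \emph{ticks} at the points of an independent Poisson process of rate $\mu_e>0$ on the whole time axis, so the system is stationary. Let $\lambda$ be the total rate of the links leaving $o$, and $\alpha$ the total rate of the links entering $d$. When only one link enters $d$, it is the sink server.

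A tick of a link leaving $o$ generates a packet, stamps it with the current time, and offers it to the head of the link. The packet belongs to source 1 with probability $p\in(0,1)$, independently of everything else. Thus source 1 is Poisson with rate $\lambda_1=p\lambda$, and any number of other sources have total rate $\lambda_2=q\lambda$, where $q=1-p$. We write
\[
r=q/p=\lambda_2/\lambda_1 .
\]
For sources of equal rates, $r$ is the number of other sources. A tick of any other link $(v,w)$ is a service completion, which offers $w$ a copy of the packet held by $v$.

\subsection{Packet Management Policy}

Each node holds one packet. It accepts an offered packet, and discards its own, exactly when the offered time stamp is later. The source index plays no role. A packet accepted by $d$ is \emph{delivered}, and the sink records the last delivered packet of each source. Offering the same packet twice has no effect. Hence the path $o\to1\to2\to d$ with rates $\lambda,\mu,\alpha$ has the same deliveries as the preemptive system of \cite{MLC}.

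Let $\Delta_1(t)$ be the AoI of source 1 and $\Delta(t)\le\Delta_1(t)$ the age of the last delivered packet of any source. Then $\Delta$ is the AoI of the same network with a single source. The \emph{penalty} of source 1 is
\[
\Pi=\E\Delta_1-\E\Delta .
\]

Let $F$, $\Fb=1-F$, $f$, and $h=f/\Fb$ be the distribution function, survival function, density, and hazard rate of $\Delta$. Let $m$ be its median and $\sigma$ its standard deviation, and put
\[
D=\E|\Delta-m|\le\sigma,\qquad M=\max_{x\ge0} f(x).
\]
Finally, let $\theta$ be the rate of deliveries, and $\pi(\mathrm{d}x)$ the rate of deliveries just before which $\Delta$ lies in $\mathrm{d}x$. Thus $\pi/\theta$ is the law of the single-source peak AoI.

\subsection{Summary of the Main Results}

The following three theorems hold for every network of the above model.

\begin{theorem}\label{th1}
For every $p\in(0,1)$,
\begin{equation}\label{eq:th1}
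qD/8\le\Pi\le4rD .
\end{equation}
Moreover, let $\Prb(J=j)=pq^j$ for $j\ge0$. For every integer $k\ge1$,
\begin{equation}\label{eq:mom}
\frac{q}{2\cdot6^kk!}\le\frac{\E(\Delta_1-\Delta)^k}{\E|\Delta-m|^k}\le2^k(k+1)\,\E J^k .
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:p1}.
\end{proof}

The two sides of \eqref{eq:th1} differ by the factor $32/p$. For small $p$, the delivery rate becomes the relevant quantity.

\begin{theorem}\label{th2}
We have $\pi(\mathrm{d}x)\le f(x)h(x)\dd x$ and
\begin{equation}\label{eq:th2}
M\le\theta\le\E h(\Delta)\le M\bigl(1+\ln(\alpha/M)\bigr).
\end{equation}
For every $p\in(0,1)$ we have $\Pi\ge r/(36\theta)$, and $\Pi/r\to1/\theta$ as $p\to0$. If no link joins $o$ directly to $d$, then
\begin{equation}\label{eq:fisher}
\frac{r}{36\sqrt I}\le\Pi\le4r\sigma,
\end{equation}
where $I=\int_0^\infty f'^2/f\le\infty$ is the Fisher information of $\Delta$.
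\end{theorem}
\begin{proof}
See Section~\ref{sec:p2}.
\end{proof}

A single link gives equality throughout \eqref{eq:th2}. Up to constants, \eqref{eq:fisher} places $\Pi/r$ between the two sides of the Cram\'er--Rao inequality $1/\sqrt I\le\sigma$. The last theorem covers the whole range between Theorem~\ref{th1} and the limit $p\to0$.

\begin{theorem}\label{th3}
Let $\Lambda=1+\ln(7\alpha D)$ and
\begin{equation}\label{eq:psi}
\Psi=\inf_{x>0}\Bigl\{V(x)+\frac1{pf(x)}\Bigr\},\quad V(x)=\int_0^x\frac{F(y)}{\Fb(y)}\dd y .
\end{equation}
Then $\Lambda\ge1$, and for every $p\le1/2$,
\begin{equation}\label{eq:th3}
\frac{\Psi}{3200\,\Lambda}\le\Pi\le600\,\Psi .
\end{equation}
The factor $\Lambda$ cannot be replaced by any function that is $o(\Lambda)$.
\end{theorem}
\begin{proof}
See Sections~\ref{sec:p3} and~\ref{sec:sharp}.
\end{proof}

Informally, $V(x)$ is the wait until $\Delta$ climbs to the level $x$, and $pf(x)$ is the rate of source 1 deliveries that such climbs guarantee. The constants have not been optimized.

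Any policy that moves packets only at ticks gives source 1 an AoI of at least $\Delta$, even with unlimited buffers and knowledge of the source index. By \eqref{eq:th1}, the one-packet policy is within $4rD$ of the best such policy. It is therefore asymptotically optimal whenever $r=o(\E\Delta/D)$.

\section{The Percolation Technique}\label{sec:tech}

A \emph{route} is a sequence of ticks, at increasing times, on the successive links of a path from $o$ to $d$. Each node holds the freshest packet that could have reached it along ticks. Hence the time stamp $U(t)=t-\Delta(t)$ at the sink is the latest starting time of a route that ends by time $t$. Let $G(u,t)$ be the event that no route lies in the window $(u,t]$. Then
\[
G(u,t)=\{U(t)\le u\},\qquad\Prb(G(u,t))=\Fb(t-u),
\]
where $F(x)=0$ for $x\le0$.

Let $R(u)=\inf\{t:U(t)>u\}-u$. Since $\{R(u)>x\}=G(u,u+x)$, the variable $R(u)$ has the same law as $\Delta$. The set consisting of $o$ and the nodes whose stamp exceeds $u$ is a finite Markov chain, and $R(u)$ is the time it takes to reach $d$. It follows that $\Delta$ has all moments, that $f$ is smooth on $[0,\infty)$ and positive on $(0,\infty)$, and that
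\begin{equation}\label{eq:halpha}
h(x)\le\alpha .
\end{equation}

Let $t_i$ be the delivery times and $u_i=U(t_i)$ the delivered stamps. Both sequences are strictly increasing. Put
\[
\delta_i=t_{i+1}-t_i,\qquad\gamma_i=u_{i+1}-u_i .
\]
We have $\Delta(t)=t-u_i$ on $[t_i,t_{i+1})$ and $R(u)=t_{i+1}-u$ on $[u_i,u_{i+1})$. The peak before delivery $i$ is $t_i-u_{i-1}$. The policy ignores the source index, so the indices of the delivered packets are i.i.d.\ and independent of the ticks.

Let $\E^0$ and $\Prb^0$ refer to the Palm distribution of the deliveries \cite{BB}. Under it, $(\delta_i,\gamma_i)$ is stationary, and it is ergodic because the ticks are. Each of the two families of intervals above partitions the time axis. Campbell's formula thus gives, for every nonnegative process $\phi$ that is jointly stationary with the system,
\begin{equation}\label{eq:palm}
\E\phi(0)=\theta\,\E^0\!\int_{t_0}^{t_1}\!\phi(t)\dd t=\theta\,\E^0\!\int_{u_0}^{u_1}\!\phi(u)\dd u .
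\end{equation}
In particular, $\E^0\delta_0=\E^0\gamma_0=1/\theta$, and
\begin{equation}\label{eq:cross}
f(y)=\theta\,\Prb^0(t_0-u_0\le y<t_1-u_0).
\end{equation}
This holds for every $y\ge0$, since both sides are right-continuous. So $f(y)$ is the rate of the instants at which $\Delta(t)=y$.

We use two correlation inequalities. The first is that of \cite{BK}: for windows of lengths $x$ and $y$,
\begin{equation}\label{eq:bk}
\Prb\left(\begin{array}{c}\text{each window contains a route,}\\ \text{and the two routes share no tick}\end{array}\right)\le F(x)F(y).
\end{equation}
The second is a directed, continuous-time form of \cite[Theorem~1.4]{BHK}. Call $1-\mathbf 1_{G(u,t)}$ the \emph{route indicator} of $(u,t]$.

\begin{lemma}\label{lem:bhk}
Let $u<t$ and $G=G(u,t)$. Let $A$ be a nondecreasing function of the route indicators of finitely many windows that end no later than $t$. Let $B$ be a nondecreasing function of the route indicators of finitely many windows that start no earlier than $u$. Then
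\[
\E[AB\mid G]\le\E[A\mid G]\,\E[B\mid G].
\]
The same holds if both functions are nonincreasing.
\end{lemma}

Appendix~\ref{app} derives \eqref{eq:bk} and Lemma~\ref{lem:bhk}. For $0\le y<x$, the events $G(-x,0)$ and $G(y-x,y)$ both imply $G(y-x,0)$. Conditioning on the latter in Lemma~\ref{lem:bhk} gives
\begin{equation}\label{eq:two}
\Prb\bigl(G(-x,0)\cap G(y-x,y)\bigr)\le\frac{\Fb(x)^2}{\Fb(x-y)} .
\end{equation}
For $y\ge x$, \eqref{eq:two} holds by independence.

\begin{lemma}\label{lem:shape}
The function $H=-\ln\Fb$ is convex. Hence $h$ is nondecreasing and $\E(\Delta-x)_+\le\Fb(x)/h(x)$ for $x>0$. With $\eta=h(m)$ and $D_-=\E(m-\Delta)_+$, we have
\begin{gather*}
1/\eta\le6D_-,\qquad D\le4D_-,\\
\E|\Delta-m|^k\le6^kk!\,\E(m-\Delta)_+^k .
\end{gather*}
\end{lemma}
\begin{proof}
The left side of \eqref{eq:two} is at least $\Fb(x+y)$. So the continuous function $H$ is midpoint convex, hence convex, on $(0,\infty)$. It is nondecreasing and vanishes on $(-\infty,0]$, so it is convex on $\mathbb R$. (This also follows from Pr\'ekopa's theorem \cite{Pre}, since a shortest path length is concave in the link lengths.)

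Convexity gives $\Fb(x+z)\le\Fb(x)e^{-h(x)z}$ for all real $z$. Integrating over $z>0$ bounds $\E(\Delta-x)_+$. Taking $x=m$ gives $\E(\Delta-m)_+^k\le k!/(2\eta^k)$ and
\[
D_-\ge\int_0^{(\ln2)/\eta}\Bigl(1-\frac{e^{\eta z}}2\Bigr)\dd z=\frac{\ln2-\frac12}{\eta}\ge\frac1{6\eta}.
\]
Thus $\E(\Delta-m)_+^k\le6^kk!\,D_-^k/2$. For $k=1$ this gives $D\le4D_-$. The last claim follows from $D_-^k\le\E(m-\Delta)_+^k$.
\end{proof}

\section{AoI Analysis Using the Percolation Technique}

\subsection{Moments of the Penalty}\label{sec:p1}

\subsubsection{Upper bound}
Let $J$ be the number of deliveries since the last source 1 delivery. It has the law stated in Theorem~\ref{th1} and is independent of the ticks. For $t\in[t_0,t_1)$,
\begin{equation}\label{eq:sum}
\Delta_1(t)-\Delta(t)=\gamma_{-1}+\dots+\gamma_{-J}.
\end{equation}

If a function has slope $1$ or $-1$ on an interval of length $\ell$, the integral of the $k$th power of its absolute value is at least $\ell^{k+1}/(2^k(k+1))$. Apply \eqref{eq:palm} to $|\Delta-m|^k$ and to $|R-m|^k$. This gives
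\begin{equation}\label{eq:gaps}
\theta\max\{\E^0\delta_0^{k+1},\E^0\gamma_0^{k+1}\}\le2^k(k+1)\E|\Delta-m|^k .
\end{equation}
By \eqref{eq:palm}, \eqref{eq:sum}, and convexity of the $k$th power,
\[
\E(\Delta_1-\Delta)^k\le\theta\,\E^0\Bigl[\delta_0J^{k-1}\sum_{j=1}^J\gamma_{-j}^k\Bigr].
\]
By H\"older's inequality and stationarity, each $\theta\E^0[\delta_0\gamma_{-j}^k]$ is at most the right side of \eqref{eq:gaps}. This proves the upper bound in \eqref{eq:mom}. Since $\E J=r$, it also proves the upper bound in \eqref{eq:th1}.

This argument uses only stationarity and the independence of the source indices. The two upper bounds therefore also hold for the blocking policy of \cite{MLC}, with $\Delta$ the single-source AoI under that policy.

\subsubsection{Lower bound}
Delivery $i$ has a route from $u_i$ to $t_i$. The routes of deliveries $i-1$ and $i$ share no tick. Otherwise, the beginning of the later route and the end of the earlier one would form a route from $u_i$ to $t_{i-1}$, contradicting $U(t_{i-1})=u_{i-1}<u_i$.

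Let $\Delta'$ be the age of the second most recently delivered packet. By \eqref{eq:bk}, $\Prb(\Delta<x,\Delta'<m)\le F(x)/2$, and so
\[
\Prb(\Delta<x,\ \Delta'\ge m)\ge F(x)/2 .
\]
With probability $q$, independently of the ticks, the last delivered packet is not from source 1. In that case $\Delta_1\ge\Delta'$. Taking $x=m-z$ gives
\[
\Prb(\Delta_1-\Delta>z)\ge\frac q2\,\Prb(m-\Delta>z),\qquad z>0 .
\]
Hence $\E(\Delta_1-\Delta)^k\ge(q/2)\E(m-\Delta)_+^k$. Lemma~\ref{lem:shape} now gives the lower bounds in \eqref{eq:th1} and \eqref{eq:mom}, which completes the proof of Theorem~\ref{th1}.

\subsection{Peak AoI and Delivery Rate}\label{sec:p2}

\subsubsection{Bound on $\pi$}
For $a<b$ in $\varepsilon\mathbb Z$, let $\mathcal E_{a,b}$ be the event that $(a,b]$ contains no route, while $(a-\varepsilon,b]$ and $(a,b+\varepsilon]$ each contain one. By Lemma~\ref{lem:bhk},
\begin{equation}\label{eq:cell}
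\Prb(\mathcal E_{a,b})\le\frac{\bigl(\Fb(b-a)-\Fb(b-a+\varepsilon)\bigr)^2}{\Fb(b-a)} .
\end{equation}

Given a delivery $i$, choose the grid points with $u_{i-1}\in(a-\varepsilon,a]$ and $t_i\in(b,b+\varepsilon]$. For small $\varepsilon$ we have $a<b$, $a<u_i$, and $b\ge t_{i-1}$. Then $U(b)=u_{i-1}$ and $U(b+\varepsilon)\ge u_i$, so $\mathcal E_{a,b}$ occurs. For small $\varepsilon$, the finitely many deliveries in a bounded range give distinct pairs $(a,b)$.

Let $\phi\ge0$ be continuous with compact support in $\{(u,t):u<t\}$. Fatou's lemma and \eqref{eq:cell} give
\begin{align*}
\E\sum_i\phi(u_{i-1},t_i)&\le\liminf_{\varepsilon\to0}\sum_{a<b}\phi(a,b)\Prb(\mathcal E_{a,b})\\
&\le\iint\phi(u,t)\frac{f(t-u)^2}{\Fb(t-u)}\dd u\dd t .
\end{align*}
The left side equals $\iint\phi(t-x,t)\,\pi(\mathrm{d}x)\dd t$. Therefore $\pi(\mathrm{d}x)\le f(x)h(x)\dd x$.

\subsubsection{Bounds on $\theta$}
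The total mass of $\pi$ is $\theta$, so $\theta\le\E h(\Delta)$. Equation \eqref{eq:cross} gives $M\le\theta$.

Suppose that $f\le\beta$ on $(0,x]$. By \eqref{eq:halpha}, $h\le\min\{\alpha,\beta/\Fb\}$ on this interval. The substitution $v=\Fb(y)$ yields
\begin{equation}\label{eq:log}
\int_0^x\! fh\le\int_0^1\!\min\Bigl\{\alpha,\frac\beta v\Bigr\}\dd v\le\beta\Bigl(1+\ln_+\frac\alpha\beta\Bigr).
\end{equation}
Taking $\beta=M\le\alpha$ and $x\to\infty$ completes the proof of \eqref{eq:th2}.

\subsubsection{Consequences for the penalty}
Source 1 deliveries have rate $p\theta$. As in \eqref{eq:cross}, the density of $\Delta_1$ is at most $p\theta$. Using $D\le8\Pi/q$ from \eqref{eq:th1}, we obtain
\[
\frac1{4p\theta}\le\E|\Delta_1-m|\le\Pi+D\le\frac{9\Pi}q .
\]
Thus $\Pi\ge r/(36\theta)$.

By \eqref{eq:palm} and \eqref{eq:sum},
\[
\frac\Pi r=\theta\,\E^0\Bigl[\delta_0\sum_{j\ge1}pq^{j-1}\gamma_{-j}\Bigr].
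\]
Both gaps are square integrable by \eqref{eq:gaps}. By the mean ergodic theorem, the inner sum tends to $1/\theta$ in $L^2$ as $p\to0$. Hence $\Pi/r\to1/\theta$.

If no link joins $o$ to $d$, then $f(0)=0$ and $\int_0^\infty f'=0$. The variable $H(\Delta)$ is exponential with mean and variance $1$. Integration by parts and the Cauchy--Schwarz inequality give
\[
\E h(\Delta)=\int_0^\infty\! fH'=-\int_0^\infty\! f'\,(H-1)\le\sqrt I .
\]
The boundary terms vanish because $H(0)=0$ and $f\le\alpha e^{-H}$. Together with $D\le\sigma$, this proves \eqref{eq:fisher} and Theorem~\ref{th2}.

\subsection{The Penalty for All Traffic Shares $p\le1/2$}\label{sec:p3}

\subsubsection{Time spent above a level}
Fix $x>0$ and write $V=V(x)$. Define
\[
Z(t)=\frac{\mathbf 1\{\Delta(t)\ge x\}}{\Fb(x)},\qquad X(a,b)=\int_a^bZ(t)\dd t .
\]
Then $\E Z(t)=1$. The next lemma shows that long periods in which $Z$ has a small average are rare.

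\begin{lemma}\label{lem:occ}
$\int_0^\infty\Prb\bigl(X(0,3L)\le L/2\bigr)\dd L\le25V$.
\end{lemma}
\begin{proof}
Since $\{\Delta(t)\ge x\}=G(t-x,t)$, \eqref{eq:two} gives
\[
\operatorname{Cov}(Z(0),Z(y))\le\frac{F(x-y)}{\Fb(x-y)},\qquad y\ge0 .
\]
So $\operatorname{Var}X(0,L)\le2LV$. By Chebyshev's inequality, each of the events
\[
\mathcal A=\{X(0,L)\le L/2\},\quad\mathcal B=\{X(2L,3L)\le L/2\}
\]
has probability at most $8V/L$.

The event $\mathcal A$ is increasing in the route indicators of windows that end by time $L$. The event $\mathcal B$ is increasing in those of windows that start no earlier than $2L-x$. For $L<x$, apply Lemma~\ref{lem:bhk} with $G=G(2L-x,L)$. To reduce to finitely many windows, first apply it to bounded continuous nonincreasing functions of Riemann sums for the two integrals. The sums converge almost surely, and the functions can then be decreased to $\mathbf 1_{(-\infty,L/2]}$. We get
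\[
\Prb(\mathcal A\cap\mathcal B)\le\frac{\Prb(\mathcal A)\Prb(\mathcal B)}{\Fb(x-L)}+F(x-L).
\]
For $L\ge x$, the same bound holds by independence.

The event in the lemma implies $\mathcal A\cap\mathcal B$. Treating the cases $F(x-L)\le1/2$ and $F(x-L)>1/2$ separately, we see that its probability is at most
\[
\min\{1,128V^2/L^2\}+2F(x-L).
\]
The integral of this over $L>0$ is at most $(2\sqrt{128}+2)V\le25V$.
\end{proof}

\subsubsection{Upper bound}
Under $\E^0$, give delivery $0$ the index 1, and let $N\ge1$ be the number of the next source 1 delivery. Then $N$ is geometric and independent of the ticks, with $\E^0 N^2\le2/p^2$. Formula \eqref{eq:palm} remains true with $\theta,t_1,u_1$ replaced by $p\theta,t_N,u_N$.

Put $Y=t_N-t_0$ and $Y'=u_N-u_0$. On $[t_0,t_N)$ we have $\Delta_1-\Delta=U-u_0\le Y'$. Hence
\begin{equation}\label{eq:YY}
\Pi\le p\theta\,\E^0[YY']\le\frac{p\theta}2\,\E^0\bigl[Y^2+Y'^2\bigr].
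\end{equation}
We bound $\E^0Y^2$ by distinguishing two cases for $S=X(t_0,t_N)$.

If $S\le Y/12$, then $X(t,t+3L)\le L/2$ whenever $Y/6\le L\le Y/3$ and $t_0\le t\le t_N-3L$. These pairs $(t,L)$ form a set of area $Y^2/24$. Apply the source 1 version of \eqref{eq:palm} for each $L$, integrate over $L$, and use Lemma~\ref{lem:occ}. This gives
\begin{equation}\label{eq:case1}
p\theta\,\E^0[Y^2;\,S\le Y/12]\le24\cdot25V=600V .
\end{equation}

In the other case $Y^2\le144S^2$. Write $S=\sum_{i=0}^{N-1}\tau_i/\Fb(x)$, where $\tau_i$ is the time within $[t_i,t_{i+1})$ during which $\Delta\ge x$. The integral of $(\Delta-x)_+$ over this interval is at least $\tau_i^2/2$. By \eqref{eq:palm} and Lemma~\ref{lem:shape},
\[
\theta\,\E^0\tau_0^2\le2\E(\Delta-x)_+\le2\Fb(x)/h(x).
\]
The Cauchy--Schwarz inequality and the independence of $N$ now give
\begin{equation}\label{eq:case2}
p\theta\,\E^0S^2\le p\,\E^0N^2\,\frac{\theta\,\E^0\tau_0^2}{\Fb(x)^2}\le\frac4{pf(x)} .
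\end{equation}
From \eqref{eq:case1} and \eqref{eq:case2},
\[
p\theta\,\E^0Y^2\le600V(x)+\frac{576}{pf(x)} .
\]

The same argument applies to $Y'$, with $u_i$ in place of $t_i$ and $R$ in place of $\Delta$. Indeed, $R$ has the law of $\Delta$ and slope $-1$ on each $[u_i,u_{i+1})$. Also $\mathbf 1\{R(u)>x\}/\Fb(x)=Z(u+x)$, so Lemma~\ref{lem:occ} applies unchanged. Substituting both bounds into \eqref{eq:YY} and minimizing over $x$ gives $\Pi\le600\Psi$.

\subsubsection{Lower bound}
Lemma~\ref{lem:shape} and \eqref{eq:halpha} give $1\le\alpha/\eta\le6\alpha D$. In particular, $\Lambda\ge1$. We have $V(m)\le2D$ and $f(m)=\eta/2$, so the choice $x=m$ in \eqref{eq:psi} gives
\begin{equation}\label{eq:psiD}
\Psi\le2D+12D/p\le14D/p .
\end{equation}
Since $q\ge1/2$, \eqref{eq:th1} gives $D\le16\Pi$. If $\Psi\le8D$, then $\Pi\ge\Psi/128$ and we are done.

Assume now that $\Psi>8D$. The function $V$ increases continuously to infinity, so there is $x^*>m$ with $V(x^*)=\Psi/2$. We show that few packets are delivered while $\Delta\le x^*$, and that some level in $[m,x^*]$ is rarely crossed.

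By \eqref{eq:psi}, $f\le\beta$ on $(0,x^*]$, where $\beta=2/(p\Psi)$. By \eqref{eq:psiD}, $\alpha/\beta\le7\alpha D$. Theorem~\ref{th2} and \eqref{eq:log} thus give
\begin{equation}\label{eq:few}
p\,\pi((0,x^*])\le p\beta\Lambda=2\Lambda/\Psi .
\end{equation}

Let $y^*$ minimize $f$ on $[m,x^*]$, and put $c=f(y^*)>0$. On this interval, $f\ge\max\{c,\eta\Fb\}$ and $\Fb\ge c/\alpha$. With $v=\Fb(y)$,
\begin{align}
\frac\Psi4\le V(x^*)-V(m)&\le\int_{c/\alpha}^\infty\frac{\mathrm{d}v}{v\max\{c,\eta v\}}\nonumber\\
&=\frac{1+\ln(\alpha/\eta)}c\le\frac\Lambda c .\label{eq:rare}
\end{align}

Let $L=\Psi/(24\Lambda)$ and consider the following three events.
\begin{itemize}
\item $\Delta(0)<y^*$. This has probability at least $1/2$.
\item $\Delta$ never equals $y^*$ in $(0,L]$. By \eqref{eq:cross} and \eqref{eq:rare}, this fails with probability at most $Lc\le1/6$.
\item No source 1 delivery in $(0,L]$ has a peak of at most $x^*$. By \eqref{eq:few}, this fails with probability at most $1/12$.
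\end{itemize}
All three occur with probability at least $1/4$. In that case every peak in $(0,L]$ is at most $y^*\le x^*$. So source 1 has no delivery in $(0,L]$, and $\Delta_1(L)\ge\Delta(0)+L$. Since $\Delta_1\ge\Delta$ always,
\[
\Pi\ge\frac L4-\E|\Delta(L)-\Delta(0)|\ge\frac L4-2D .
\]
Using $D\le16\Pi$, we get $33\Pi\ge\Psi/(96\Lambda)$. This proves \eqref{eq:th3}.

\section{Validations and Examples}

\subsection{The Two-Server System}
Differentiating the MGF in \cite[Theorem~1]{MLC} at zero gives
\[
\E\Delta_1=\frac{(\lambda+\mu)(\lambda+\alpha)(\mu+\alpha)}{\lambda_1\mu\alpha(\lambda+\mu+\alpha)}+\frac1{\lambda+\mu+\alpha}.
\]
Subtracting the value at $\lambda_1=\lambda$ yields
\[
\frac\Pi r=\frac1\lambda+\frac1\mu+\frac1\alpha-\frac1{\lambda+\mu+\alpha}.
\]
The stationary probabilities in \cite{MLC} show that the right side is $1/\theta$. Here $\sigma^2=\lambda^{-2}+\mu^{-2}+\alpha^{-2}$, so $\Pi/(r\sigma)$ lies between $8/9$ and $\sqrt3$ for all rates. This agrees with Theorems~\ref{th1} and~\ref{th2}. For $\lambda=5$ and $\mu=\alpha=1$, we get $\Pi/r=72/35\approx2.06$ and $\sigma\approx1.43$.

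\subsection{Large Networks}

\subsubsection{Tandem}
For a path of $n\ge3$ links of rate $1$, $\Delta$ is Erlang with $\sigma^2=n$ and $I=1/(n-2)$. By \eqref{eq:fisher},
\[
n+r\sqrt{n-2}/36\le\E\Delta_1\le n+4r\sqrt n .
\]

\subsubsection{Complete graph}
Take $n$ nodes, with a link of rate $1/n$ from $o$ to each node and from each node to each other node, as in gossip models \cite{Gossip}. Join one node to $d$ by a link of rate $1$.

Explore backward in time from that node. With $j$ nodes found, the next step takes an exponential time of mean $n/(j(n+1-j))\le1/j+1/(n+1-j)$. The step $K$ that finds $o$ is uniform on $\{1,\dots,n\}$. Thus $\E\Delta=1+\sum_{j\le n}1/j$.

Given $K$, the exploration time has variance at most $2\pi^2/3$. Its conditional mean differs from the value at $K=\lceil n/2\rceil$ by at most $2$ on average, because step $j$ enters this difference with probability at most $\min\{j,n+1-j\}/n$. So $D\le2+\sqrt{1+2\pi^2/3}<5$. Since also $\theta\le1$,
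\[
r/36\le\E\Delta_1-1-\textstyle\sum_{j\le n}1/j\le20r .
\]
Each further source of the same rate thus adds a bounded amount on average to the logarithmic AoI.

\subsubsection{Planar grid}
Join neighbors in a box of $\mathbb Z^2$ by links of rate $1$ in both directions. Add links of rate $1$ from $o$ to $(0,0)$ and from $(n,0)$ to $d$. In law, $\Delta$ is the first-passage time between these two points within the box, plus two independent unit exponentials \cite{MM}.

As the box grows, this passage time converges in $L^2$ and in total variation to the passage time $T$ in $\mathbb Z^2$. It is known that $\operatorname{Var}T=O(n/\ln n)$ \cite{DHS} and that $\sup_a\Prb(T\in[a,a+1])=O(1/\sqrt{\ln n})$ \cite{Elboim}. After convolution with a unit exponential, the second bound gives $M=O(1/\sqrt{\ln n})$. For large $n$ and a sufficiently large box, Theorem~\ref{th2} gives
\[
c_1\frac{\sqrt{\ln n}}{\ln\ln n}\le\frac\Pi r\le c_2\sqrt{\frac n{\ln n}}
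\]
with absolute constants $c_1,c_2>0$. The penalty per source grows without bound with the distance, but more slowly than in a tandem.

\subsection{One More Link Can Increase the AoI}
Take the path $o\to1\to\dots\to n+1\to d$ with all rates equal to $n$, and let $r=\sqrt n$. By \eqref{eq:fisher}, $\E\Delta_1\le5+o(1)$.

Now add a link of rate $\nu=\ln n$ from node $1$ to node $n+1$. Regard the part between these two nodes as a network of its own. The stamp function $U$ of the whole network is that of this part, composed on each side with a map to the last tick of one link. So $\theta$ is at most the delivery rate of the part.

The AoI of the part is the minimum of an exponential of rate $\nu$ and an independent Erlang variable $\Gamma$ with $n$ stages of rate $n$. The hazard rate of $\Gamma$ is at most $n$. Applying \eqref{eq:th2} to the part gives
\[
\theta\le\nu+(\nu+n)\E e^{-\nu\Gamma}=\ln n+1+o(1).
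\]
Hence $\E\Delta_1\ge(1-o(1))\sqrt n/(36\ln n)\to\infty$, although the new link can only decrease $\Delta$. Each packet that uses the new link makes all packets then traveling along the path obsolete.

\subsection{The Logarithmic Factor Is Needed}\label{sec:sharp}
Fix $k\ge1$ and put $\ell_j=1-e^{-j}$. Join $o$ to a node $w$ by $k$ disjoint branches. Branch $j$ is a link of rate $e^j$ followed by $n$ links of rate $n/\ell_j$. Join $w$ to $d$ by a link of rate $\alpha=\sum_{j\le k}e^j$. Then $D\le\E\Delta\le2$, so $\Lambda\le k+5$.

As $n\to\infty$, the time to cross the $n$ fast links of branch $j$ tends to $\ell_j$ in probability. So the passage time to $w$ converges in law to a variable with cumulative hazard
\[
H_w(x)=\sum_{j\le k}e^j(x-\ell_j)_+ .
\]
We have $j-2\le H_w(\ell_j)\le j-1$, so the density of this variable is at most $e^3/(e-1)<12$. The density $f$ equals $\alpha$ times the difference of the distribution functions of the passage times to $w$ and to $d$. Both converge uniformly. Hence $M\le12$ for large $n$.

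A packet is delivered if no later packet reaches $w$ before the first tick of the last link that follows its own arrival at $w$. For branch $j$, the probability of this event tends to $\E e^{-H_w(\ell_j+\xi)}$, where $\xi$ is exponential with rate $\alpha$. Since $H_w'\le\alpha$, the limit is at least $e^{1-j}/2$. Summing over the branches with weights $e^j$ shows that $\theta\ge k$ for large $n$.

Fix such an $n$ and let $p\to0$. Then $p\Pi\to1/\theta\le1/k$, while $p\Psi\ge1/M\ge1/12$. So $\Pi/\Psi\le13/k$ for small $p$. Since $\Lambda\le k+5$ and $k$ is arbitrary, the last claim of Theorem~\ref{th3} follows. The same networks show that $\theta/M$ can be of order $\ln(\alpha/M)$.

\section{Conclusions}
We bounded the AoI of co-located sources in every finite network of memoryless servers whose nodes keep only the freshest packet. The single-source AoI distribution determines the average penalty up to constants when the source's share of the traffic is bounded below, and up to a logarithmic factor for every share. It also determines the delivery rate up to a logarithmic factor.

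The results do not cover sources that enter at different places, and for blocking we have only upper bounds. We do not know whether another functional of $F$ gives the penalty up to constants for all $p$. In particular, it remains open whether $\theta$ is always at least a constant multiple of $\E h(\Delta)$.

\appendices
\section{Derivation of the Correlation Inequalities}\label{app}

\subsubsection{Discretization}
Only finitely many windows are involved, so time can be restricted to a bounded range. For $\varepsilon>0$, form a directed graph on the pairs $(v,i)$, where $v$ is a node and $i$ an integer. The edges $(v,i)\to(v,i+1)$ are always open. Each link $(v,w)$ gives a \emph{random} edge $(v,i)\to(w,i+1)$, which is open if the link ticks in $(i\varepsilon,(i+1)\varepsilon]$. The random edges are independent.

Represent a route in $(u,t]$ by an open path from $(o,\lfloor u/\varepsilon\rfloor)$ to $(d,\lfloor t/\varepsilon\rfloor)$. Almost surely, for all small $\varepsilon$, no slot contains two ticks and no tick is within $\varepsilon$ of an endpoint of a window. The discrete and continuous route indicators then agree, and routes without a common tick use disjoint sets of random edges.

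For independent edges, the probability that two increasing events occur on disjoint sets of open edges is at most the product of their probabilities \cite{BK}. Letting $\varepsilon\to0$ gives \eqref{eq:bk}. Likewise, it suffices to prove Lemma~\ref{lem:bhk} in the discrete graph.

\subsubsection{Proof of Lemma~\ref{lem:bhk}}
We follow the Markov chain argument of \cite[Section~2]{BHK}, whose directed version is indicated in \cite[Section~3]{BHK}.

Let $a=(o,\lfloor u/\varepsilon\rfloor)$ and $b=(d,\lfloor t/\varepsilon\rfloor)$, so that $G$ is the event that no open path leads from $a$ to $b$. Let $C^+$ be the subgraph formed by the open paths starting at $a$, and $C^-$ the subgraph formed by those ending at $b$. The vertex $a$ reaches all later copies of $o$, so $B$ is a nondecreasing function of $C^+$. Similarly, $A$ is a nondecreasing function of $C^-$.

The event that $C^-$ takes a given value depends only on the edges whose head is a vertex of that subgraph. On $G$, no open path from $a$ uses such an edge. So, given $G$ and $C^-$, the subgraph $C^+$ is distributed as the cluster out of $a$ in an independent configuration with these edges deleted. In the same way, given $G$ and $C^+$, the subgraph $C^-$ is distributed as the cluster into $b$ after deleting the edges whose tail is in $C^+$.

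Start from any value $C_0^-$ that is possible on $G$. Use these two rules alternately, drawing $C_n^+$ from $C_{n-1}^-$ with a configuration $\omega_n$, and $C_n^-$ from $C_n^+$ with a configuration $\omega_n'$. All these configurations are independent. The law of $(C^+,C^-)$ given $G$ is stationary for this chain. With a fixed positive probability, all random edges of $\omega_n$ are closed, and then $C_n^+$ does not depend on the past. Hence the chain converges to that law.

By induction, $C_n^+$ is nondecreasing in all the $\omega_j$ and nonincreasing in all the $\omega_j'$, and the opposite holds for $C_n^-$. Harris's inequality \cite{Harris} states that a nondecreasing and a nonincreasing function of independent variables are negatively correlated. Applied with the order on the $\omega_j'$ reversed, it gives
\[
\E[A(C_n^-)B(C_n^+)]\le\E A(C_n^-)\,\E B(C_n^+).
\]
Letting $n\to\infty$ proves the lemma. The nonincreasing case follows by changing the signs of $A$ and $B$.

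\end{document}
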